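\documentclass{article}

\usepackage{hyperref}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{The Optimal Error of Composable One-Way Authentication without a Secret Key over Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that Alice and Eve reach Bob through binary symmetric channels with parameters $0<p<q\leq 1/2$. One-way coding is known to give a composable authenticated channel in this setting, with no key. We determine the smallest possible error of the construction: within a factor $2+o(1)$ for all message lengths up to the block length, and within a factor $1+o(1)$ at every fixed positive rate below capacity, with at most one exception. For arbitrary discrete memoryless channels and vanishing decoding error, we find the optimal exponent of false acceptance at every positive rate below capacity, where Tu and Lai had upper and lower bounds. This exponent can be approached with polynomial time encoding and decoding. Above a critical rate, we also find the full trade-off with the exponent of decoding error.
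\end{abstract}

\section{Introduction}

An authenticated channel assures Bob that any message he accepts was sent by Alice. Such a channel is often one component of a larger system, for instance a key distribution protocol. One then wants security that is unconditional and composable. In a composable framework \cite{maurer2011abstract,maurer2011constructive}, each component comes with an error, and the errors add up when components are combined. The designer therefore needs to know how small the error can be made with the available resources.

The classical resource for unconditional authentication is a secret key \cite{wegman1981new}. Channel noise can serve instead. Ostrev \cite[Theorem 3]{ostrev} considered binary symmetric channels with parameter $p$ from Alice to Bob and parameter $q>p$ from Eve to Bob. He proved that at every rate $r<h(q)-h(p)$, where $h$ is the binary entropy, one-way coding constructs an authenticated channel with error tending to zero. He also gave a version for discrete memoryless channels.

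The range of possible rates is well understood. Jiang \cite{jiang2014,jiang2015} studied keyless authentication over a pair of noisy channels, assisted by an insecure noiseless one. Gungor and Koksal \cite{gungor} gave bounds on error and attack exponents in a closely related model motivated by radio fingerprints. Tu and Lai \cite{tulai} showed that the authenticated capacity is zero if Eve can simulate Alice's channel, and equals the Shannon capacity otherwise. In particular, $h(q)-h(p)$ can be replaced by $1-h(p)$, and we claim no credit for this. Tu and Lai also asked how fast Eve's success probability can decay. They determined the exponent at rate zero, and gave an upper and a lower bound at positive rates.

In this paper, we find the optimal error. Throughout, protocols are one-way, and Eve chooses her input word without observing Bob's output.
\begin{enumerate}
\item For binary symmetric channels, we give an explicit expression for the least error with which $n$ channel uses construct an authenticated channel for $k\leq n$ bits. It is correct within a factor $2+o(1)$, uniformly in $k$ (Theorem \ref{thm:main}). For $p>0$, it is correct within a factor $1+o(1)$ at all fixed rates in $(0,1-h(p))$ except at most one, and it gives the error exponent in closed form at all these rates (Corollary \ref{cor:rate}).
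\item For every pair of discrete memoryless channels and every positive rate below capacity, we give a single-letter formula for the best exponent of false acceptance subject to vanishing decoding error (Theorem \ref{thm:tradeoff}). This settles the positive-rate exponent problem of \cite{tulai} in the present model. Every smaller exponent is attained with polynomial time encoding and decoding, by a randomized construction whose output is public (Theorem \ref{thm:efficient}).
\item Above a critical rate, which depends only on Alice's channel, we determine which pairs of exponents of decoding error and false acceptance are possible, and hence the exponent of the composable error (Theorem \ref{thm:region}). For additive noise channels, we obtain the latter at all positive rates below capacity (Corollary \ref{cor:additive}).
\end{enumerate}
These results share one explanation. Eve can aim at a particular codeword, or she can send random symbols and hope to hit any codeword. For a well chosen code, no attack does substantially better than these two combined.

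A related line of work concerns joint detection and decoding. When Eve has only one input symbol, Bob must tell a codeword from noise \cite{wangthesis,wang2011,wm2014}, and we do not claim that special case of Theorem \ref{thm:tradeoff}. Weinberger and Merhav \cite{wm2017} study detecting which of two channels carried a codeword. In our problem Eve may send any word, chosen after she has seen the code. Models in which Eve transmits at the same time as Alice are treated in \cite{graves2016,kosut2018,graves2023}.

Our proofs use several established ideas. The lower bounds on the error use hypothesis testing, as in \cite{ppv}, and the change of measure behind the sphere packing bound \cite{ck}. We control all inputs of Eve at once by superexponential concentration, as in Ahlswede's elimination technique \cite{ahlswede}. The efficient codes are obtained by thinning out a message set, which Graves et al.\ \cite{graves2023} used for authentication over Gaussian channels.

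Section \ref{sec:prelim} collects notation and tools, and Section \ref{sec:ac} recalls the security definition. Section \ref{sec:main} treats binary symmetric channels. Section \ref{sec:ext} treats general channels and efficient codes, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $x^+=\max\{x,0\}$, and $\poly(n)$ is a factor bounded by a fixed polynomial in $n$. We write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy. When the arguments of $D$ are numbers, they stand for Bernoulli distributions. Binary words are added modulo two, and $|u|$ is the Hamming weight.

Let $W_s$ be a word of $n$ independent $Bernoulli(s)$ bits. For real $t\in[0,n+1]$, put
\[ \phi_t(u)=\min\{1,(t-|u|)^+\},\qquad F_s(t)=\E\,\phi_t(W_s). \]
The function $\phi_t$ is the indicator of a Hamming ball, with a fractional value on the boundary. The function $F_s$ is a linear interpolation of the binomial distribution function, and rises continuously from $0$ to $1$. The usual binomial tail estimates give
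\begin{equation}\label{eq:tails}
\begin{aligned}
F_s(\tau n)&=2^{-nD(\tau\|s)+o(n)} &&(0<\tau<s<1),\\
1-F_s(\tau n)&=2^{-nD(\tau\|s)+o(n)} &&(0<s<\tau<1).
\end{aligned}
\end{equation}

The following standard moment bound will handle Eve's choice of input.

\begin{lemma}\label{lem:conc}
Let $\mathbb{Z}$ be a finite alphabet. For each $z\in\mathbb{Z}^n$, let $T_{z,1},\dots,T_{z,N}$ be $n^2$-wise independent random variables with values in $[0,\alpha]$ and with $\sum_m\E T_{z,m}\leq\beta$. With probability at least $1-|\mathbb{Z}|^n2^{-n^{3/2}}$,
\[ \sum_m T_{z,m}\leq(1+n^{-1/2})(\beta+n^2\alpha)\quad\text{for all }z. \]
\end{lemma}

\begin{proof}
Put $s=n^2$ and expand $\E(\sum_mT_{z,m})^s$ as a sum over $(m_1,\dots,m_s)$. Bound by $\alpha$ each factor whose index has appeared earlier in the sequence. The remaining factors are independent. Summing over $m_s$, then $m_{s-1}$, and so on, gives the bound $(\beta+s\alpha)^s$. By Markov's inequality, the claim fails for a given $z$ with probability at most $(1+n^{-1/2})^{-s}\leq2^{-n^{3/2}}$. Now take a union bound.
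\end{proof}

\section{Abstract Cryptography}\label{sec:ac}

We use the model of \cite{ostrev}. Let $\mathbb{X},\mathbb{Y},\mathbb{Z}$ be finite alphabets, and let $P=(P_x)_{x\in\mathbb{X}}$ and $Q=(Q_z)_{z\in\mathbb{Z}}$ be channels with output alphabet $\mathbb{Y}$. Each of the following resources takes one input, from either Alice or Eve.
\begin{enumerate}
\item The real resource $\mathcal{N}^n_{P,Q}$ passes a word of Alice to Bob through $n$ independent uses of $P$, and shows her word to Eve. It passes a word of Eve to Bob through $n$ independent uses of $Q$.
\item The ideal resource $\mathcal{A}^k$ delivers a $k$-bit message of Alice to Bob and Eve. An input of Eve gives Bob the rejection symbol $\bot$.
\end{enumerate}
A protocol $\pi$ consists of an encoder for Alice and a decoder for Bob. Both are public, and each may use private randomness. We write $\psi_m(y)$ for the probability that Bob outputs $m$ on receiving $y$; with the remaining probability he outputs $\bot$.

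The distance $d$ between two resources is the largest advantage with which an unbounded distinguisher can tell them apart. Let $\sharp_E,\flat_E$ be filters that block Eve's interface. A simulator $\sigma_E$ is any system attached to Eve's interface of the ideal resource.

\begin{definition}
The construction error of $\pi$ is
\[ \epsilon(\pi)=\max\Big\{d(\pi\sharp_E\mathcal{N}^n_{P,Q},\flat_E\mathcal{A}^k),\ \inf_\sigma d(\pi\mathcal{N}^n_{P,Q},\sigma_E\mathcal{A}^k)\Big\}. \]
Its infimum over all protocols is denoted by $\epsilon^*(n,k)$.
\end{definition}

In the notation of \cite{ostrev}, $\mathcal{N}^n_{P,Q}\xrightarrow{\pi,\epsilon}\mathcal{A}^k$ holds exactly when $\epsilon(\pi)<\epsilon$. Such statements compose sequentially and in parallel, with the errors adding \cite[Theorem 1]{maurer2011constructive}.

Let $p_{de}$ be the largest probability, over Alice's messages, that Bob does not output the message sent. Let $p_{fa}$ be the largest probability, over Eve's words, that he outputs something other than $\bot$. The next statement is essentially \cite[Proposition 4]{ostrev}. We include the proof because our lower bounds must cover every simulator and randomized protocols.

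\begin{proposition}\label{prop:ac}
Every protocol has $\epsilon(\pi)=\max\{p_{de},p_{fa}\}$. Its encoder can be made deterministic without increasing $p_{de}$ or $p_{fa}$.
\end{proposition}

\begin{proof}
A distinguisher can enter a message for Alice and check whether Bob outputs it. It can also enter a word for Eve and check whether Bob outputs a message, which never happens in the ideal system, whatever the simulator. Hence $\epsilon(\pi)\geq\max\{p_{de},p_{fa}\}$.

Conversely, let the simulator run the encoder on any message it sees, and pass a dummy input to $\mathcal{A}^k$ when Eve sends a word. Couple the randomness of the two encoders. The systems then differ only in the event of a decoding error or a false acceptance. The same holds with Eve blocked.

Finally, $p_{fa}$ depends only on the decoder, so Alice may send, for each $m$, a word $c_m$ that maximizes the probability of output $m$.
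\end{proof}

\section{Constructing an authenticated channel with the least error}\label{sec:main}

In this section, $P$ and $Q$ are binary symmetric channels with parameters $p$ and $q$. Define
\begin{align*}
L(n,k)&=\min_t\max\big\{1-F_p(t),\ F_q(t),\ 2^kF_{1/2}(t)\big\},\\
U(n,k)&=\min_t\max\big\{1-F_p(t),\ F_q(t)+2^kF_{1/2}(t)\big\}.
\end{align*}
Clearly $L\leq U\leq2L$. One can think of $t$ as a decoding radius. The three terms in $L$ then correspond to Alice's noise leaving the ball, Eve hitting the ball she aims at, and Eve hitting some ball with a random word. Our main result says that these terms account for the whole error.

\begin{theorem}\label{thm:main}
Let $0\leq p<q\leq1/2$. There is a constant $K=K(p,q)$ such that for all integers $1\leq k\leq n$,
\[ L(n,k)\leq\epsilon^*(n,k)\leq(1+Kn^{-1/4})\,U(n,k). \]
\end{theorem}

To state the consequences at a fixed rate, suppose $p>0$. Let $\tau_0\in(p,q)$ solve $D(\tau_0\|p)=D(\tau_0\|q)$, and put
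\[ r_0=1+\tau_0\log q+(1-\tau_0)\log(1-q),\qquad \tau(r)=p+\frac{1-h(p)-r}{\log((1-p)/p)}. \]

\begin{corollary}\label{cor:rate}
Let $0<p<q\leq1/2$, $0<r<1-h(p)$ and $k=\lfloor rn\rfloor$. As $n\to\infty$:
\begin{enumerate}
\item $-\frac1n\log\epsilon^*(n,k)\to D(\min\{\tau_0,\tau(r)\}\,\|\,p)>0$.
\item If $r\neq r_0$, then $\epsilon^*(n,k)=(1+o(1))L(n,k)$.
\item If $r<r_0$, then $\epsilon^*(n,k)=(1+o(1))\epsilon^*(n,1)$.
\end{enumerate}
\end{corollary}

For example, take $p=0.05$ and $q=0.1$. The theorem of \cite{ostrev} covers rates below about $0.18$, and the capacity is about $0.71$. Here $r_0\approx0.62$, and below this rate a long message can be authenticated with asymptotically the same error as a single bit. In the case $p=0$, a direct calculation gives $L=\lambda/(1+\lambda)$ with $\lambda=\max\{(1-q)^n,2^{k-n}\}$, so the exponent is $\min\{-\log(1-q),1-r\}$.

The proof of Theorem \ref{thm:main} has two parts. In subsection \ref{sub:good}, we construct the protocols:

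\begin{proposition}\label{prop:good}
There are $K$ and $n_0$, depending only on $p$ and $q$, such that for $n\geq n_0$ and $1\leq k\leq n$, some protocol has $p_{de},p_{fa}\leq(1+Kn^{-1/4})U(n,k)$.
\end{proposition}

In subsection \ref{sub:attacks}, we attack an arbitrary protocol:

\begin{proposition}\label{prop:attacks}
For every protocol, there is a $t$ with $p_{de}=1-F_p(t)$ and $p_{fa}\geq\max\{F_q(t),2^kF_{1/2}(t)\}$.
\end{proposition}

Theorem \ref{thm:main} follows from these and Proposition \ref{prop:ac}. Since $U>0$, enlarging $K$ covers the finitely many cases with $n<n_0$. We deduce Corollary \ref{cor:rate} in subsection \ref{sub:rate}.

\subsection{Nearly optimal encoding and decoding exist}\label{sub:good}

Here we prove Proposition \ref{prop:good}. Write $M=2^k$ and $U=U(n,k)$. One term in the definition of $U$ is non-increasing in $t$ and the other is increasing. We can therefore fix $t$ with
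\begin{equation}\label{eq:cross}
1-F_p(t)=F_q(t)+MF_{1/2}(t)=U\leq1.
\end{equation}
All constants below, and the meaning of ``large $n$'', depend only on $p$ and $q$.

\paragraph{The case $p=0$.}
Here $t<1$, and \eqref{eq:cross} reads $1-t=t((1-q)^n+2^{k-n})$. A uniformly random $k$-dimensional subspace of $\{0,1\}^n$ contains each nonzero word with probability at most $2^{k-n}$. So some such subspace $S$ has $\Pr(W_q\in S)\leq(1-q)^n+2^{k-n}$. Expanding the indicator of $S$ in characters, we get for every $z$
\[ \Pr(z+W_q\in S)=2^{k-n}\sum_{w\in S^\perp}(-1)^{w\cdot z}(1-2q)^{|w|}\leq\Pr(W_q\in S). \]
Alice uses $S$ as her codebook. Bob accepts a word of $S$ with probability $t$ and rejects all other words. Both errors are at most $U$.

\paragraph{The range of $t$.}
From now on $p>0$. If $t<pn/2$, then $U\geq1-F_p(pn/2)$ is exponentially close to $1$, and any protocol will do. Fix $\tau_1\in(p,q)$ with $D(\tau_1\|p)>D(\tau_1\|q)$. For large $n$, \eqref{eq:tails} gives $1-F_p(\tau_1n)<F_q(\tau_1n)$, so \eqref{eq:cross} forces $t<\tau_1n$. We may thus assume
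\[ pn/2\leq t<\tau_1n. \]

\paragraph{The code.}
Let $\eta=n^{-1/4}$ and $N=M+\lfloor\eta M\rfloor$. Draw independent uniform words $C_1,\dots,C_N$. We will keep $M$ of them. On receiving $y$, Bob finds the nearest codeword $C_m$ among those kept, and outputs $m$ with probability $\phi_t(y+C_m)$. He rejects otherwise, and also in case of a tie.

\paragraph{Decoding error.}
The error probability for $m$ is at most $1-F_p(t)+e_m$, where
\[ e_m=\E_{W_p}\Big[\phi_t(W_p)\,\mathbf{1}\{|C_m+W_p+C_j|\leq|W_p|\text{ for some }j\neq m\}\Big] \]
and $j$ ranges over all $N$ words. Averaging over the codebook,
\[ \E e_m\leq N\sum_{w<t}\Pr(|W_p|=w)\min\{1,t-w\}\,2^{-n}\sum_{i\leq w}\binom ni. \]
We have $\max_w\Pr(|W_p|=w)=O(n^{-1/2})$. For $1\leq i\leq\tau_1n$, we also have $\binom n{i-1}/\binom ni\leq\tau_1/(1-\tau_1)<1$, so the inner sum is $O(\binom nw)$. Hence, for some constant $K_1$,
\[ \E e_m\leq O(n^{-1/2})\,NF_{1/2}(t)\leq K_1\eta^2U. \]

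Call $m$ bad if $e_m>8K_1\eta U$, or if some $C_j$ with $j\neq m$ is within distance $pn/4$ of $C_m$. The first event has probability at most $\eta/8$. Since $MF_{1/2}(pn/2)\leq1$ by \eqref{eq:cross}, the second has probability at most
\[ \frac{2\Pr(|W_{1/2}|\leq pn/4)}{F_{1/2}(pn/2)}=2^{-n(h(p/2)-h(p/4))+o(n)}\leq\eta/8 \]
for large $n$. The expected number of bad indices is then at most $\eta M/2$. With probability at least $1/2$, there are at most $\lfloor\eta M\rfloor$ of them. In that event we keep $M$ indices that are not bad, and obtain $p_{de}\leq(1+8K_1\eta)U$.

\paragraph{False acceptance.}
Put $f(u)=\E\,\phi_t(u+W_q)$. If Eve sends $z$, Bob accepts with probability at most the sum of $f(z+C_m)$ over the codewords kept. If $q=1/2$, this sum is $MF_{1/2}(t)\leq U$, and we are done.

Suppose $q<1/2$. Let $\kappa=q/(1-q)$ and $\theta=(1-\tau_1)\kappa+\tau_1/\kappa$. The last expression increases strictly with $\tau_1$ and equals $1$ at $\tau_1=q$, so $\theta<1$. We claim that
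\begin{equation}\label{eq:decay}
f(u)\leq\theta^{|u|}F_q(t).
\end{equation}
Let $\ell(u,v)$ be the number of positions where both $u$ and $v$ have a one. Then
\[ f(u)=\sum_v\phi_t(v)\Pr(W_q=u+v)=\sum_v\phi_t(v)\Pr(W_q=v)\,\kappa^{|u|-2\ell(u,v)}. \]
For $v$ uniform among words of weight $w$, the variable $\ell(u,v)$ counts the ones in $|u|$ draws without replacement from $w$ ones and $n-w$ zeros. The expectation of a convex function of such a count can only increase if the draws are made with replacement \cite[Theorem 4]{hoeffding}. For $w<\tau_1n$, the average of $\kappa^{|u|-2\ell(u,v)}$ is therefore at most
\[ \kappa^{|u|}\Big(1-\frac wn+\frac wn\kappa^{-2}\Big)^{|u|}\leq\theta^{|u|}. \]
As $\phi_t(v)\Pr(W_q=v)$ depends only on $|v|$ and vanishes for $|v|\geq t$, this proves \eqref{eq:decay}.

The codewords kept are more than $pn/4$ apart. So at most one of them is within distance $pn/8$ of $z$, and it contributes at most $F_q(t)$. For the others, apply Lemma \ref{lem:conc} to the $N$ variables
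\[ T_{z,m}=f(z+C_m)\,\mathbf{1}\{|z+C_m|>pn/8\}, \]
with $\alpha=\theta^{pn/8}F_q(t)$ and $\beta=NF_{1/2}(t)$. For large $n$, its conclusion holds with probability greater than $1/2$, so it holds for some codebook with at most $\lfloor\eta M\rfloor$ bad indices. For that codebook,
\[ p_{fa}\leq F_q(t)+(1+\eta^2)\Big((1+\eta)MF_{1/2}(t)+n^2\theta^{pn/8}F_q(t)\Big)\leq(1+O(\eta))U. \]
This proves Proposition \ref{prop:good}. \qed

\subsection{Two attacks on every protocol}\label{sub:attacks}

Here we prove Proposition \ref{prop:attacks}. Let $t$ be the smallest number with $1-F_p(t)=p_{de}$. By Proposition \ref{prop:ac}, there are words $c_m$ such that $g_m(u)=\psi_m(c_m+u)$ satisfies $\E g_m(W_p)\geq F_p(t)$. We claim that
\begin{equation}\label{eq:np}
\E g_m(W_s)\geq F_s(t)\qquad\text{for }p<s\leq1/2.
\end{equation}
This is the Neyman--Pearson lemma. If $p=0$, then $t\leq1$ and $g_m(0)\geq t$, which gives the claim. If $p>0$, the ratio $\Pr(W_s=u)/\Pr(W_p=u)$ is an increasing function of $|u|$. Let $\lambda$ be its value at weight $\min\{\lfloor t\rfloor,n\}$. For every $u$,
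\[ (g_m(u)-\phi_t(u))\big(\Pr(W_s=u)-\lambda\Pr(W_p=u)\big)\geq0, \]
and summing over $u$ gives \eqref{eq:np}.

If Eve sends $c_m$, Bob outputs $m$ with probability at least $F_q(t)$. If she sends a uniformly random word, Bob receives a uniformly random word, and he outputs each of the $2^k$ messages with probability at least $F_{1/2}(t)$. \qed

\subsection{Evaluation at a fixed rate}\label{sub:rate}

Here we prove Corollary \ref{cor:rate}. For $\tau\in(p,q)$, by \eqref{eq:tails}, the three terms in $L$ at $t=\tau n$ have exponents
\[ D(\tau\|p),\qquad D(\tau\|q),\qquad 1-h(\tau)-r. \]
The first minus the second is an increasing affine function of $\tau$ with root $\tau_0$. The first minus the third is an increasing affine function with root $\tau(r)>p$. The roots coincide exactly when $r=r_0$, and $\tau_0<\tau(r)$ when $r<r_0$.

The minimum defining $L$ is attained at the point $t_n$ where the first term equals the larger of the other two. By monotonicity in $t$, we have $t_n/n\to\tau^*=\min\{\tau_0,\tau(r)\}$, and the exponents of the three terms at $t_n$ are their values at $\tau^*$. With Theorem \ref{thm:main}, this proves the first statement.

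If $r\neq r_0$, the second and third exponents at $\tau^*$ differ. The sum of the two terms at $t_n$ is then $1+o(1)$ times their maximum, so $U\leq(1+o(1))L$. This proves the second statement.

If $r<r_0$, the larger term is $F_q(t_n)$ for large $n$. Hence
\[ L(n,k)=\min_t\max\{1-F_p(t),F_q(t)\}\leq L(n,1)\leq\epsilon^*(n,1)\leq\epsilon^*(n,k), \]
and the third statement follows from the second. \qed

\section{Extensions}\label{sec:ext}

We first state the results for general channels and reduce them to a coding proposition and a converse proposition. We then prove these two, and finish with efficient codes.

\subsection{Arbitrary discrete memoryless channels}

Let $P,Q$ be arbitrary, and let $C(P)$ be the Shannon capacity of $P$. Let $\Lambda$ be the convex hull of the distributions $Q_z$. By choosing independent random inputs, Eve can give Bob any product of $n$ distributions from $\Lambda$. Put
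\[ \Delta(\rho)=\min_{\nu\in\Lambda}D(\rho\|\nu). \]
For a distribution $\mu$ on $\mathbb{X}$ and a channel $V$ from $\mathbb{X}$ to $\mathbb{Y}$, define
\begin{align*}
D_\mu(V)&=\sum_x\mu(x)D(V_x\|P_x), & I_\mu(V)&=\min_\nu\sum_x\mu(x)D(V_x\|\nu),\\
G_\mu(V)&=\sum_x\mu(x)\Delta(V_x), & J_\mu(V)&=\min_{\nu\in\Lambda}\sum_x\mu(x)D(V_x\|\nu).
\end{align*}
Infinite values are allowed, with $0\cdot\infty=0$. The minimum in $I_\mu$ is over all distributions on $\mathbb{Y}$, so $I_\mu(V)$ is the mutual information. Writing $\mu V$ for the output distribution, we have $J_\mu(V)=I_\mu(V)+\Delta(\mu V)$.

All four quantities are non-negative, concave in $\mu$, and convex and lower semicontinuous in $V$. If $\mu_n\to\mu$ and all $\mu_n$ have the same support as $\mu$, then replacing $\mu$ by $\mu_n$ changes each quantity by a factor $1+o(1)$, uniformly in $V$.

\begin{definition}
A triple $(r,a,b)$ with $r>0$ and $a,b\geq0$ is achievable if there are protocols, one for each $n$, with $p_{de}\to0$ and
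\[ \liminf\frac kn\geq r,\qquad\liminf\frac{-\log p_{de}}n\geq a,\qquad\liminf\frac{-\log p_{fa}}n\geq b. \]
\end{definition}

By a diagonal argument, the achievable triples form a closed subset of $\{r>0\}$. By Proposition \ref{prop:ac}, the best exponent of the construction error at rate $r$ is
\[ E(r)=\sup\{e:(r,e,e)\text{ is achievable}\}. \]

\begin{theorem}\label{thm:tradeoff}
For all $P,Q$ and $0<r<C(P)$, the supremum of the $b$ for which $(r,0,b)$ is achievable is
\[ B(r)=\sup_{\mu:\,I_\mu(P)\geq r}\min\Big\{\sum_x\mu(x)\Delta(P_x),\ I_\mu(P)-r+\Delta(\mu P)\Big\}. \]
No larger exponent is possible if $p_{de}$ is only required to stay below a fixed $\epsilon<1$.
\end{theorem}

For the channels of Section \ref{sec:main}, the uniform $\mu$ is optimal, and
\[ B(r)=\min\{D(p\|q),\ 1-h(p)-r\}. \]
In general, $B(r)>0$ exactly when some $P_x$ lies outside $\Lambda$, in agreement with the capacity theorem of \cite{tulai}.

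To include $a>0$, let $\mathcal{R}$ be the set of triples for which there is a $\mu$ such that
\begin{equation}\label{eq:region}
D_\mu(V)\leq a\quad\Longrightarrow\quad I_\mu(V)\geq r,\quad G_\mu(V)\geq b,\quad J_\mu(V)\geq r+b
\end{equation}
for all $V$. Define the critical rate of $P$ as
\[ r_{cr}=\sup_\mu\ \min\{I_\mu(V):V\text{ minimizes }D_\mu+I_\mu\}. \]
It is at most the cutoff rate $\max_\mu\min_V(D_\mu(V)+I_\mu(V))$. The cutoff rate is strictly below $C(P)$ unless the information density is almost surely constant for some capacity achieving input; see \cite[Section 5.6]{gallager} and \cite[Chapter 10]{ck}.

\begin{theorem}\label{thm:region}
For all $P,Q$, every achievable triple lies in the closure of $\mathcal{R}$. Every triple in this closure with $r>r_{cr}$ is achievable.
\end{theorem}

If Eve's possible outputs are disjoint from Alice's, finding the achievable triples amounts to finding the ordinary reliability function of $P$. This explains the appearance of a critical rate. For the following class of channels, $E(r)$ can be found without that restriction.

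\begin{corollary}\label{cor:additive}
Let $\mathbb{X}=\mathbb{Y}=\mathbb{Z}$ be a finite abelian group, with $P_x(y)=P_0(y-x)$ and $Q_z(y)=Q_0(y-z)$. For $0<r<C(P)$, the exponent $E(r)$ is the supremum of the $e\geq0$ such that, for all distributions $v$ on $\mathbb{Y}$,
\begin{equation}\label{eq:additive}
D(v\|P_0)\leq e\quad\Longrightarrow\quad\Delta(v)\geq e,\quad\log|\mathbb{Y}|-H(v)\geq r+e.
\end{equation}
\end{corollary}

These three results follow from two propositions, proved in subsections \ref{sub:coding} and \ref{sub:converse}.

\begin{proposition}\label{prop:coding}
Let $r>0$ and $a,b\geq0$. Suppose that for some $\mu$, every $V$ with $D_\mu(V)\leq a$ satisfies
\[ D_\mu(V)+I_\mu(V)\geq r+a,\qquad G_\mu(V)\geq b,\qquad J_\mu(V)\geq r+b. \]
Then $(r,a,b)$ is achievable.
\end{proposition}

\begin{proposition}\label{prop:converse}
Fix $r,\gamma>0$, $a,b\geq0$ and $\epsilon<1$, and let $n$ be sufficiently large. Suppose a protocol has $k\geq rn$, $p_{de}\leq\min\{\epsilon,2^{-na}\}$ and $p_{fa}\leq2^{-nb}$. Then for some $\mu$, every $V$ with $D_\mu(V)\leq(a-\gamma)^+$ satisfies
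\begin{equation}\label{eq:converse}
I_\mu(V)\geq r-\gamma,\qquad G_\mu(V)\geq b-\gamma,\qquad J_\mu(V)\geq r+b-\gamma.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
The two terms in $B(r)$ are $G_\mu(P)$ and $J_\mu(P)-r$. The condition $D_\mu(V)\leq0$ means that $V=P$ on the support of $\mu$, so achievability is the case $a=0$ of Proposition \ref{prop:coding}.

Suppose the exponent $b$ is attained at rate $r$ with $p_{de}\leq\epsilon$. Proposition \ref{prop:converse}, applied with slightly smaller parameters, gives for every $\gamma>0$ a $\mu$ satisfying \eqref{eq:converse} at $V=P$. Take $\gamma<C(P)-r$, let $\mu^*$ achieve capacity, and put $\mu'=(1-\lambda)\mu+\lambda\mu^*$ with $\lambda=\gamma/(C(P)-r)$. By concavity,
\[ I_{\mu'}(P)\geq r,\quad G_{\mu'}(P)\geq(1-\lambda)(b-\gamma),\quad J_{\mu'}(P)\geq(1-\lambda)(r+b-\gamma). \]
Letting $\gamma\to0$ gives $B(r)\geq b$.
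\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:region}]
For $\gamma<r$, the conclusion of Proposition \ref{prop:converse} implies that $(r-\gamma,(a-\gamma)^+,(b-\gamma)^+)\in\mathcal{R}$. Applying it with parameters approaching an achievable triple from below gives the first statement.

For the second, it suffices to treat triples in $\mathcal{R}$ with $r>r_{cr}$. Let $\mu$ satisfy \eqref{eq:region}. Choose a minimizer $V^*$ of $D_\mu+I_\mu$ with $I_\mu(V^*)<r$. Then $a<D_\mu(V^*)<\infty$, by \eqref{eq:region}. If $D_\mu(V)\leq a$, the segment from $V$ to $V^*$ contains a channel $V'$ with $D_\mu(V')=a$. Convexity and the minimality of $V^*$ give
\[ D_\mu(V)+I_\mu(V)\geq D_\mu(V')+I_\mu(V')\geq a+r. \]
Now Proposition \ref{prop:coding} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:additive}]
The set $\Lambda$ is invariant under translations and contains the uniform distribution. So for $V_x(y)=v(y-x)$ and any $\mu$,
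\[ D_\mu(V)=D(v\|P_0),\qquad G_\mu(V)=\Delta(v),\qquad J_\mu(V)\leq\log|\mathbb{Y}|-H(v). \]
If $(r,e',e')$ is achievable, it is a limit of triples in $\mathcal{R}$. Hence \eqref{eq:additive} holds for every $0\leq e<e'$. It also holds for $e=0$.

Conversely, assume \eqref{eq:additive} and let $\mu$ be uniform. Given any $V$, let $(X,Y)$ be its input and output, and let $v$ be the distribution of $Y-X$. Convexity gives $D(v\|P_0)\leq D_\mu(V)$ and $\Delta(v)\leq G_\mu(V)$. Moreover,
\[ J_\mu(V)\geq I_\mu(V)=\log|\mathbb{Y}|-H(X|Y)\geq\log|\mathbb{Y}|-H(v). \]
Thus Proposition \ref{prop:coding} applies with $a=b=e$.
\end{proof}

\subsection{Encoding and decoding for general channels}\label{sub:coding}

We use the method of types \cite[Chapter 2]{ck}. The type of a word is its empirical distribution. For $c\in\mathbb{X}^n$ of type $\mu$ and $y\in\mathbb{Y}^n$, let $V^{c,y}$ be the conditional type of $y$ given $c$. We need three standard facts.
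\begin{enumerate}
\item There are $\poly(n)$ joint types.
\item If $c$ is sent through $P$, the output $Y$ has $\Pr(V^{c,Y}=V)\leq2^{-nD_\mu(V)}$.
\item If $y$ is fixed and $C$ is uniform among words of type $\mu$, then $\Pr(V^{C,y}=V)\leq\poly(n)2^{-nI_\mu(V)}$. This probability is zero unless $y$ has type $\mu V$.
\end{enumerate}
We also need a counterpart of the second fact for Eve. It corresponds to the zero-rate result of \cite{tulai}, and we give a short proof.

\begin{lemma}\label{lem:eve}
Let Eve send any $z\in\mathbb{Z}^n$, and let $Y$ be Bob's output. The probability that $Y$ has type $\rho$ is at most $2^{-n\Delta(\rho)}$. For every $c$ of type $\mu$, we have $\Pr(V^{c,Y}=V)\leq2^{-nG_\mu(V)}$.
\end{lemma}

\begin{proof}
Let $\nu=\frac1n\sum_iQ_{z_i}\in\Lambda$. All output symbols lie in the support of $\nu$, so we may assume that $\rho$ is supported there. The numbers $\E[\rho(Y_i)/\nu(Y_i)]$ have arithmetic mean $1$, so their product is at most $1$. By independence, $\E\prod_i\rho(Y_i)/\nu(Y_i)\leq1$. When $Y$ has type $\rho$, this product equals $2^{nD(\rho\|\nu)}\geq2^{n\Delta(\rho)}$. Markov's inequality gives the first claim. For the second, apply the first to each set of positions $\{i:c_i=x\}$ and multiply.
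\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coding}]
Fix $0<\gamma<r/2$. Choose types $\mu_n\to\mu$ with the same support as $\mu$, and let $a_n=\max\{a-\gamma,n^{-1/2}\}$. Call $V$ plausible if $D_{\mu_n}(V)\leq a_n$. For large $n$, every plausible $V$ satisfies
\begin{equation}\label{eq:plausible}
\begin{gathered}
D_{\mu_n}(V)+I_{\mu_n}(V)\geq r+a-\gamma,\\
G_{\mu_n}(V)\geq b-\gamma,\qquad J_{\mu_n}(V)\geq r+b-\gamma.
\end{gathered}
\end{equation}
Indeed, passing between $\mu_n$ and $\mu$ costs a factor $1+o(1)$. If $a>0$, plausible channels therefore have $D_\mu(V)\leq a$ for large $n$, and the hypothesis applies. If $a=0$, they converge uniformly to $P$ on the support of $\mu$, by Pinsker's inequality. We then use the hypothesis at $V=P$ and lower semicontinuity.

Let $k=\lfloor n(r-2\gamma)\rfloor$ and $M=2^k$. Draw $2M$ independent words $C_m$, uniformly among those of type $\mu_n$. Bob outputs $m$ if it is the unique maximizer of $I_{\mu_n}(V^{C_m,y})$ and $V^{C_m,y}$ is plausible. Otherwise he rejects.

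First consider decoding error. The conditional type of the output given the codeword sent is implausible with probability at most $\poly(n)2^{-na_n}$. Given that it equals $V$, each other codeword has at least as large a mutual information with probability at most $\poly(n)2^{-nI_{\mu_n}(V)}$. By \eqref{eq:plausible}, the expected error probability is at most
\[ \poly(n)\big(2^{-na_n}+M2^{-n(r+a-\gamma)}\big)\leq\poly(n)2^{-na_n}. \]
With probability at least $1/2$, the average error of the codebook is at most twice this bound. We then keep the best $M$ codewords. Deleting codewords only enlarges the remaining decoding sets, so $p_{de}\leq\poly(n)2^{-na_n}\to0$.

Next consider false acceptance. Let $f_z(c)$ be the probability that $V^{c,Y}$ is plausible when Eve sends $z$. Bob accepts with probability at most $\sum_{m\leq2M}f_z(C_m)$. Lemma \ref{lem:eve} and \eqref{eq:plausible} give $f_z(C_m)\leq\poly(n)2^{-n(b-\gamma)}$. The third fact and the first claim of Lemma \ref{lem:eve} give
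\[ \E f_z(C_m)\leq\poly(n)\max_{V\text{ plausible}}2^{-n(I_{\mu_n}(V)+\Delta(\mu_nV))}\leq\poly(n)2^{-n(r+b-\gamma)}. \]
By Lemma \ref{lem:conc}, $p_{fa}\leq\poly(n)2^{-n(b-\gamma)}$ with probability tending to $1$.

Some codebook satisfies both bounds. Hence $(r-2\gamma,(a-\gamma)^+,(b-\gamma)^+)$ is achievable, and we let $\gamma\to0$.
\end{proof}

\subsection{The converse}\label{sub:converse}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Make the encoder deterministic. There is a set $S$ of at least $2^{rn}/\poly(n)$ messages whose codewords $c_m$ have a common type $\mu$. Fix $V$ with $D_\mu(V)\leq(a-\gamma)^+$. For any channel $N$ from $\mathbb{X}$ to $\mathbb{Y}$, write $N^m$ for its output distribution on input $c_m$, and $N^m(f)$ for the expectation of a function $f$ under that distribution.

We begin with a change of measure. Let $\beta>0$, and suppose $N_x(y)\geq\beta$ whenever $\mu(x)V_x(y)>0$. Put $\delta=\sum_x\mu(x)D(V_x\|N_x)$. We claim that, once $n$ exceeds a threshold depending only on $\beta,\gamma,\epsilon$ and $P$,
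\begin{equation}\label{eq:change}
N^m(\psi_m)\geq2^{-n(\delta+\gamma/2)}\qquad\text{for all }m\in S.
\end{equation}

Under $V^m$, the variables $\log(V^m/P^m)$ and $\log(V^m/N^m)$ have means $nD_\mu(V)$ and $n\delta$. Each is a sum of $n$ independent terms. The variances of these terms are bounded in terms of $\beta$ and $P$, because $v\log^2v$ is bounded on $(0,1]$ and $P_x(y)>0$ whenever $\mu(x)V_x(y)>0$. Let $T$ be the set of $y$ with
\[ V^m(y)\leq2^{n(D_\mu(V)+\gamma/4)}P^m(y)\quad\text{and}\quad V^m(y)\leq2^{n(\delta+\gamma/4)}N^m(y). \]
Chebyshev's inequality gives $V^m(\mathbf{1}_T)\geq1-O(1/n)$. If $a>\gamma$, then
\[ V^m((1-\psi_m)\mathbf{1}_T)\leq2^{n(a-3\gamma/4)}p_{de}\leq2^{-3n\gamma/4}. \]
If $a\leq\gamma$, then $V^m=P^m$, and the same expectation is at most $\epsilon$. In both cases, $V^m(\psi_m\mathbf{1}_T)\geq(1-\epsilon)/2$ for large $n$. The second inequality defining $T$ now gives \eqref{eq:change}.

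We apply \eqref{eq:change} three times. Let $\nu^\circ$ be the average of the $Q_z$. For $\nu\in\Lambda$, put
\[ \tilde\nu=2^{-\gamma/4}\nu+(1-2^{-\gamma/4})\nu^\circ\in\Lambda. \]
Then $D(\cdot\|\tilde\nu)\leq D(\cdot\|\nu)+\gamma/4$. On the support of $\nu$, we have $\tilde\nu\geq\beta$ for a constant $\beta>0$ depending only on $\gamma$ and $Q$. There is nothing to prove about $G_\mu(V)$ or $J_\mu(V)$ when it is infinite.

First, suppose $G_\mu(V)$ is finite. Take $N_x=\tilde\nu_x$, where $\nu_x$ attains $\Delta(V_x)$. Eve can pick one $m\in S$ and produce the output distribution $N^m$. Hence
\[ 2^{-nb}\geq2^{-n(G_\mu(V)+3\gamma/4)}. \]

Second, suppose $J_\mu(V)$ is finite. Take $N_x=\tilde\nu$ for all $x$, where $\nu$ attains the minimum in $J_\mu(V)$. Eve can again produce $N^m$, and now it is the same distribution for all $m$. Hence
\[ 2^{-nb}\geq\sum_{m\in S}N^m(\psi_m)\geq|S|\,2^{-n(J_\mu(V)+3\gamma/4)}. \]

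Third, repeat the last argument with $\nu=\mu V$ and with the uniform distribution in place of $\nu^\circ$. Eve may be unable to produce this output, but the sum is still at most $1$. Hence $1\geq|S|\,2^{-n(I_\mu(V)+3\gamma/4)}$.

For large $n$ we have $|S|\geq2^{n(r-\gamma/4)}$, and \eqref{eq:converse} follows. None of the thresholds on $n$ depends on $\mu$ or $V$.
\end{proof}

\subsection{Polynomial time encoding and decoding}

The exponent in Theorem \ref{thm:tradeoff} can be approached by adding a public hash of the message and a test of the noise to an ordinary concatenated code.

\begin{theorem}\label{thm:efficient}
Fix $P,Q$, $0<r<C(P)$ and $0\leq b<B(r)$. There are a constant $a>0$ and a randomized algorithm which, for all large $n$, outputs in time $\poly(n)$ a protocol with $k=\lfloor rn\rfloor$ and $p_{de}\leq2^{-na}$. The encoder and decoder are deterministic and run in time $\poly(n)$. With probability at least $1-2^{-n}$, the protocol also has $p_{fa}\leq2^{-nb}$.
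\end{theorem}

Since $p_{fa}$ is a maximum over all words of Eve, the randomness of the algorithm can be revealed to her.

\begin{proof}
Take a nearly optimal distribution in the definition of $B(r)$, mix it slightly with a capacity achieving one, and perturb it within its support. This gives a rational $\mu$ with $I_\mu(P)>r$, $G_\mu(P)>b$ and $J_\mu(P)>r+b$. Choose real numbers $r',r'',b_1,b_2$ with
\begin{gather*}
r<r'<r''<I_\mu(P),\qquad b<b_1<G_\mu(P),\\
b_2<\Delta(\mu P),\qquad r'-r+b_2>b.
\end{gather*}

We build a base code by concatenation \cite{forney}. For every rate below $1$, there are $\eta>0$ and binary codes of that rate which can be constructed, encoded, and decoded from a fraction $\eta$ of errors in polynomial time \cite{justesen}. Use such an outer code, of rate greater than $r'/r''$. By the coding theorem for constant composition codes \cite[Chapter 10]{ck}, there is an inner code for $P$ of fixed length, with rate at least $r''$, all codewords of type $\mu$, and maximal error at most $\eta/2$. Concatenate the two, and pad to length $n$ with a symbol from the support of $\mu$. The resulting code carries $\lceil r'n\rceil$ bits. Its codewords have a common type $\mu_n\to\mu$. The inner blocks fail independently, so its maximal error is exponentially small.

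Put $j=\lceil r'n\rceil-k$, and write the base codewords as $c(m,s)$ with $m\in\{0,1\}^k$ and $s\in\{0,1\}^j$. Choose a random polynomial of degree less than $n^2$ over the field with $2^{k+j}$ elements. Regard the messages as distinct field elements, and let $g(m)$ be the first $j$ bits of the value at $m$. The values $g(m)$ are uniform and $n^2$-wise independent.

Alice sends $c(m,g(m))$. Bob runs the base decoder on $y$ and obtains a pair $(m,s)$. He outputs $m$ if $s=g(m)$ and the conditional type $V=V^{c(m,s),y}$ passes the test $D_{\mu_n}(V)\leq\gamma$. Otherwise he rejects. By Pinsker's inequality and lower semicontinuity, we can fix $\gamma>0$ so that, for large $n$, passing the test implies $G_{\mu_n}(V)\geq b_1$ and $\Delta(\mu_nV)\geq b_2$. Alice's codeword fails the test with probability at most $\poly(n)2^{-n\gamma}$. So $p_{de}$ is exponentially small for every $g$.

Let $w_z(m,s)$ be the probability that, when Eve sends $z$, the base decoder returns $(m,s)$ and the test is passed. It does not depend on $g$. These events are disjoint, and each implies that the type $\rho$ of the output has $\Delta(\rho)\geq b_2$. Lemma \ref{lem:eve} therefore gives
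\[ w_z(m,s)\leq\poly(n)2^{-nb_1},\qquad\sum_{m,s}w_z(m,s)\leq\poly(n)2^{-nb_2}. \]
Bob accepts with probability $\sum_mw_z(m,g(m))$, whose mean over $g$ is $2^{-j}$ times the last sum. By Lemma \ref{lem:conc}, for large $n$ and with probability at least $1-2^{-n}$,
\[ p_{fa}\leq\poly(n)\big(2^{-n(r'-r+b_2)}+2^{-nb_1}\big)\leq2^{-nb}. \qedhere \]
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

For binary symmetric channels, three binomial tail probabilities determine the least error of one-way keyless authentication, up to a factor $2+o(1)$. For general channels, the same two attacks, aiming at one codeword and sending independent random symbols, determine the best exponent of false acceptance at every positive rate below capacity.

Three questions remain. First, at the single rate $r_0$ our bounds on $\epsilon^*$ may differ by a factor of up to $2$, and we do not know the correct constant. Second, for general channels with $r\leq r_{cr}$ and $a>0$, Propositions \ref{prop:coding} and \ref{prop:converse} need not match. It would be interesting to find all pairs of channels for which they nevertheless determine $E(r)$, as they do for additive noise. Third, our efficient codes approach the optimal exponent of false acceptance, but their exponent of decoding error may be small. Can polynomial time codes attain $E(r)$?

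\end{document}
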